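\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{The Evolutionary Cost of Continuous Preferences\\ under Partner Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang and Wu identify two preferences that are evolutionarily dominant in every finite symmetric game when agents observe types and choose partners. One discriminates between partners, and the other jumps when payoffs are perturbed. We ask whether a preference that does neither can come close. With material payoffs in $[0,1]$, we measure a preference by its regret: the most by which its fitness can trail the population average in a stable outcome. Every continuous function of the two partners' payoffs has regret at least $1/2$, so none improves on pure efficiency. If the function may jump at $j\geq1$ levels of joint payoff, the least regret is exactly $1/(j+1)$. It is attained by agents who grade outcomes coarsely by efficiency and are selfish within a grade. We also give a formula for the regret of every function of the two payoffs and show that it is never zero. Finally, any partner-independent preference that varies continuously with the entire payoff matrix has regret above $1/23$ in some three-action game.
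\end{abstract}

\section{Introduction}

Economists usually model moral concerns as trade-offs. An altruistic or inequity-averse agent weighs her own payoff against her partner's, and a small change in either has a small effect on her utility. Everyday morality often works differently: conduct is acceptable or it is not, and people pursue their interests within the acceptable range. Does evolution have a reason to favor one form over the other?

The partner-choice model of \citet{WW} gives this question a precise form. There, agents form stable matches and play correlated equilibria, and their preferences are selected by the resulting material payoffs. Two types are shown to be evolutionarily dominant in every game, and each is defined with an indicator function. The \emph{parochial efficient} type values joint payoff only if her partner shares her type. The \emph{morally constrained selfish} type treats all partners alike, but values her own payoff only if play is exactly efficient. An arbitrarily small change in the game can thus turn her favorite outcome into one of her least favorite. One might expect the second indicator to be a modeling convenience, for which a steep continuous penalty on inefficiency would be a good substitute.

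This paper shows that there is no such substitute, and measures how much discontinuity is needed. We work under complete information, with material payoffs in $[0,1]$ and preferences that do not depend on the partner's type. The \emph{regret} of a preference is the largest amount by which its fitness can fall below the population average, over all games, competitors, population shares, and stable outcomes. Regret is zero exactly when the preference is dominant in every game.

We begin with \emph{social preferences}, under which utility is a fixed function of the two partners' material payoffs. Pure selfishness has regret $1$ and pure efficiency has regret $1/2$. We show that every continuous social preference has regret at least $1/2$, and that games with four actions suffice to establish this. If, in addition, the agent always prefers the larger side of an unequal split, her regret is $1$. In the worst case, then, partial altruism and inequity aversion do no better than selfishness.

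Jumps in utility change the picture. A \emph{graded selfish} agent sorts outcomes into $k$ equally wide grades of joint payoff, ranks them first by grade, and is selfish within a grade. Her utility has $k-1$ thresholds and her regret is $1/k$. For $k\geq2$, no social preference with at most $k-1$ thresholds does better. A single preference can therefore come arbitrarily close to dominance in all games, with no reference to the game being played or to the partner's identity. The limit is not attained: every social preference is evolutionarily dominated in some two-action game. We also obtain an exact formula for the regret of an arbitrary social preference.

Next, we let utility depend on the whole payoff matrix, so that agents may respond to reference points, forgone alternatives, or the names of actions. If this dependence is continuous, regret exceeds $1/23$ in some three-action game. The reason is topological. Agents who sustain nearly efficient play throughout a certain family of games must, somewhere in the family, have the incentives of players in a zero-sum game with an optimal strategy that we can prescribe in advance. In that game they can be exploited. Taken together, the results say that a preference that is nearly dominant in all games must distinguish between partners or respond discontinuously to payoffs.

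The closest earlier results are Proposition 4 and Remark 2 of \citet{WW}. They show that selfishness, efficiency, and their convex combinations are each dominated in some game. They do not address how large the disadvantage must be, or whether a continuous nonlinear combination can remove it. We extend their negative result to all functions of the two payoffs and determine the best achievable approximation. Our upper bounds rest on their method of conditioning a Nash equilibrium on a set of action pairs.

\subsection{Related Literature}

Under exogenous matching, \citet{DEY} and \citet{AW} study which preferences are stable in a given game, and \citet{HK} show the importance of preferences that depend on the opponent's type. \citet{GN} argue that a preference should be judged across several games, because it cannot be tailored to each; see also \citet{BKN} and \citet{GF}. Those papers compare particular preferences under given distributions of games. We consider all social preferences and use a worst-case criterion. \citet{AS} and \citet{CKKS} ask how linear altruism affects the efficiency of equilibria. Full altruism makes efficient play an equilibrium in their setting. Under partner choice it also invites exploitation, and our bounds come from this conflict.

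Other explanations have been offered for steps and categories. In \citet{Robson} and \citet{Netzer}, utility is a step function because perception is limited. In \citet{HYDN}, norms are categorical because noisy private signals obstruct coordination on a continuous variable. Our agents observe payoffs perfectly, and continuous utility functions are available to them. Thresholds are useful because they stop a sequence of small self-interested deviations.

\section{Population, Material Games, and Regret}\label{sec:model}

We use the complete-information model of \citet{WW}. A \textbf{material game} consists of a finite action set $A$ and a payoff function $\pi:A^2\to[0,1]$, where $\pi(a,a')$ is the fitness of an agent who plays $a$ against $a'$.\footnote{Wang and Wu normalize material payoffs to be positive. Adding one to all of them, with utilities held fixed, changes no stable outcome and no fitness difference. We apply their definitions and results to $1+\pi$.} Let
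\[
m=\max_{a,a'}\,[\pi(a,a')+\pi(a',a)],
\]
and let $\mathcal E$ be the set of action pairs attaining this maximum. An \textbf{agreement} is a distribution $\alpha\in\Delta(A^2)$, and $\rho(\alpha)$ denotes the same agreement with roles reversed. It is \textbf{symmetric} if $\alpha=\rho(\alpha)$ and \textbf{efficient} if $\alpha[\mathcal E]=1$. It is \textbf{obedient} for a utility function $u:A^2\to\mathbb R$ if
\[
\sum_{a'}\alpha[a,a']\,[u(a,a')-u(\hat a,a')]\geq0\qquad\text{for all }a,\hat a\in A.
\]

A preference type $\theta$ has utility $u_\theta(a,a',t)$ against a partner of type $t$. An agreement $\alpha$ is a \textbf{correlated equilibrium} between $t$ and $t'$ if $\alpha$ is obedient for $u_t(\cdot,\cdot,t')$ and $\rho(\alpha)$ is obedient for $u_{t'}(\cdot,\cdot,t)$. As in the original model, the type space contains every type used in the analysis.

A continuum population has a share $1-\varepsilon$ of type $\theta$ and a share $\varepsilon\in(0,1)$ of another type $\tau$. An \textbf{outcome} matches all agents in pairs and specifies a distribution of agreements for each pair of types, consistently with role reversal. A \textbf{position} of a type consists of a partner type with which it is matched with positive mass and an agreement in the support of the corresponding distribution. An outcome is \textbf{stable} if
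\begin{itemize}
\item[(i)] the agreement in every position is a correlated equilibrium, and
\item[(ii)] there are no two positions, possibly identical, whose occupants both gain strictly by rematching and playing a correlated equilibrium.
\end{itemize}
Write $G_\theta$ and $G_\tau$ for the average material payoffs. Type $\theta$ is \textbf{evolutionarily dominant} if $G_\theta\geq G_\tau$ for every $\tau$, every $\varepsilon$, and every stable outcome. It is \textbf{evolutionarily dominated} if, for some $\tau$ and every $\varepsilon$, we have $G_\theta\leq G_\tau$ in all stable outcomes and $G_\theta<G_\tau$ in at least one.

Stable outcomes exist \citep[Proposition 7]{WW}. We use three further results from that paper.
\begin{itemize}
\item[(W1)] The morally constrained selfish type, with utility $(1+\pi(a,a'))\mathbf 1_{\{(a,a')\in\mathcal E\}}$, is dominant. So is the parochial efficient type, whose utility is $2+\pi(a,a')+\pi(a',a)$ against her own type and $0$ otherwise. If the latter is present, it earns $m/2$ and there are no cross-type matches in any stable outcome (Propositions 1 and 2 and the proof of Proposition 2).
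\item[(W2)] If an inefficient agreement maximizes joint utility among the correlated equilibria between two type-$\theta$ agents, then $\theta$ is dominated (Proposition 3).
\item[(W3)] A type whose utility is a positive affine transformation of joint payoff is dominated if some pair in $\mathcal E$ gives unequal payoffs (Proposition 4(ii)).
\end{itemize}

To say how far a type is from dominance, we use the following measure.

\begin{definition}
The \textbf{regret} of type $\theta$ in a material game is the supremum of
\[
[(1-\varepsilon)G_\theta+\varepsilon G_\tau]-G_\theta
\]
over all competing types $\tau$, all $\varepsilon\in(0,1)$, and all stable outcomes.
\end{definition}

Under the replicator dynamics, this is the fastest proportional rate at which the type's share can decline.

From now on, $\theta$ is \textbf{non-plastic}: its utility $u(a,a')$ does not depend on the partner's type. Competitors are unrestricted. Let $w$ be the highest expected utility in a symmetric correlated equilibrium between two type-$\theta$ agents, and call an equilibrium attaining it \textbf{optimal}. One exists, because the set of correlated equilibria is nonempty, compact, convex, and invariant under $\rho$. Call an agreement $\alpha$ \textbf{tolerable} if it is obedient for $u$ and $\Ex_\alpha u\geq w$.

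\begin{lemma}\label{lem:regret}
The regret of a non-plastic type in a material game equals
\[
\frac m2-\min\{\Ex_\alpha\pi:\alpha\text{ is tolerable}\}.
\]
\end{lemma}

The lemma follows from the blocking argument of \citet{WW}. Two agents of type $\theta$ can always leave their partners and obtain $w$ each, and they cannot both obtain more from one another. Optimal equilibria are tolerable, so regret lies in $[0,1]$. It is zero if and only if the type is dominant.

\section{Preference Evolution with Social Preferences}\label{sec:social}

An \textbf{allocation} is a pair $z=(p,p')\in[0,1]^2$ listing an agent's payoff and her partner's. Write $\bar z=(p',p)$ for its reversal and $|z|=p+p'$ for its joint payoff.

\begin{definition}
A \textbf{social preference} is a function $F:[0,1]^2\to\mathbb R$. In each material game it induces the non-plastic type with $u(a,a')=F(\pi(a,a'),\pi(a',a))$. Its regret $R(F)$ is the supremum of that type's regret over all material games.
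\end{definition}

We do not assume that $F$ is monotone or concave. The selfish preference is $F=p$, and the efficient preference is $F=p+p'$.

\subsection{Continuous Social Preferences}

Call $F$ \textbf{self-regarding} if $F(p,p')>F(p',p)$ whenever $p>p'$.

\begin{proposition}\label{prop:continuous}
Let $F$ be a continuous social preference, and let $\delta\in(0,1/2)$.
\begin{itemize}
\item[(i)] $R(F)\geq1/2$. Moreover, there are a game with at most four actions and a competing type such that, for every $\varepsilon$, some stable outcome has $G_\tau-G_\theta\geq1/2-\delta$.
\item[(ii)] If $F$ is also self-regarding, then $R(F)=1$. Moreover, there is a game in which, against a parochial efficient competitor and for every $\varepsilon$, every stable outcome has $G_\tau-G_\theta\geq1-\delta$.
\end{itemize}
\end{proposition}

Part (ii) covers every preference $(1-\lambda)p+\lambda W(p,p')$ with $0\leq\lambda<1$ and $W$ continuous and symmetric. Examples are the inequity aversion of \citet{FS} and the social-welfare preferences of \citet{CR} with positive weight on self-interest. Behind it is an unraveling argument like that in the centipede game \citep{Rosenthal}. The agent on the smaller side of a split will sacrifice a little joint payoff to move to the larger side, and her partner will then do the same. With enough actions, almost the whole surplus disappears.

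This might suggest that strong altruism is safe in small games, where little surplus can be lost in this way. The following example shows why it is not.

\begin{example}\label{ex:altruist}
Let $F=p+\beta p'$ with $\beta\in(0,1)$. Fix a small $\eta>0$, let $c=\beta+\eta(1-\beta)$, and consider the material game
\[
\begin{array}{c|c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{1}&\multicolumn{1}{c}{2}&\multicolumn{1}{c}{3}&\multicolumn{1}{c}{4}\\\cline{2-5}
1&0,0&c,0&0,0&c,0\\\cline{2-5}
2&0,c&0,0&1,0&0,0\\\cline{2-5}
3&0,0&0,1&0,0&1,0\\\cline{2-5}
4&0,c&0,0&0,1&0,0\\\cline{2-5}
\end{array}
\]
Two altruists cannot use the pair $(4,3)$, because the agent told to play $4$ would switch to $2$. They then cannot use $(3,2)$, because the agent told to play $3$ would switch to $1$. Hence $w\leq c(1+\beta)/2<c$.

Now let a competitor play $2$ with probability $1-\eta$ and $4$ with probability $\eta$. Action $3$ is a best response for the altruist and gives her utility $c$, so she stays in the match. She earns $\eta$ and the competitor earns $1-\eta$, however close $\beta$ is to one.
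\end{example}

When $\beta$ is close to one, the altruists in the example lose almost no surplus among themselves. But they also care very little about its division, so a tiny fall in their outside option is enough to make them give up nearly all of it. Part (i) shows that continuous nonlinear preferences offer no escape.

\subsection{Moral Thresholds}

To count discontinuities, we examine $F$ on the most unequal divisions of each joint payoff. For $s\in[0,2]$, let
\[
\ell(s)=\max\{s-1,0\},\qquad e(s)=(\ell(s),\,s-\ell(s)),
\]
and let $\bar e(s)$ be the reversal of $e(s)$.

\begin{definition}
A number $s\in(0,2)$ is a \textbf{threshold} of $F$ if the map $t\mapsto(F(e(t)),F(\bar e(t)))$ is discontinuous at $s$.
\end{definition}

A social preference that is continuous except at $j$ levels of joint payoff has at most $j$ thresholds. The lower bounds below need no continuity elsewhere in the square.

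\begin{definition}
The \textbf{graded selfish} preference with $k$ grades is
\[
F_k(p,p')=p+\sum_{i=1}^{k-1}\mathbf 1_{\{p+p'\geq 2i/k\}}.
\]
\end{definition}

Our main result determines the value of each additional threshold.

\begin{proposition}\label{prop:thresholds}
Among social preferences with at most $j$ thresholds, the least regret is
\[
\frac{1}{\max\{2,\,j+1\}}.
\]
It is attained by the efficient preference if $j=0$ and by $F_{j+1}$ if $j\geq1$. The lower bound holds even if only games with at most four actions are considered. If $j\geq2$, every preference attaining the minimum has its thresholds exactly at $2i/(j+1)$, $i=1,\dots,j$.
\end{proposition}

A graded selfish agent never gains by moving play to a lower grade, whichever side of the split she is on. Two such agents can therefore sustain play in the highest grade that the game offers. Within that grade they are selfish, so their outside option protects their material payoff. They lose at most half the width of a grade.

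The lower bound rests on a local statement: an interval of joint payoffs of length $d$ with no threshold forces regret of at least $\min\{d,1\}/2$ (Lemma \ref{lem:interval}). If self-interest is strong on the interval, play can unravel across it in two steps. If it is weak, the agent can be exploited much as in Example \ref{ex:altruist}.

As $k$ grows, $R(F_k)$ tends to zero. No social preference reaches this limit, even with infinitely many thresholds.

\begin{proposition}\label{prop:dominated}
Every social preference is evolutionarily dominated in some game with two actions. In particular, $R(F)>0$ for every $F$.
\end{proposition}

Dominance in all games would require the agent to rank unequal allocations by joint payoff first and to care about the division at every level of joint payoff. As with the lexicographic order of \citet{Debreu}, no real-valued utility can do both. The morally constrained selfish type avoids this difficulty by placing a single threshold at $m$ and moving it from game to game.

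\subsection{The Regret of an Arbitrary Social Preference}

Regret can be expressed without reference to games, matching, or equilibrium. A \textbf{menu} is a nonempty finite set $S$ of allocations that is closed under reversal. A \textbf{norm} in $S$ is a menu $T\subseteq S$ such that $F(z)\geq F(y)$ for all $z\in T$ and $y\in S\setminus T$. Thus both partners weakly prefer any allocation in a norm to any allocation outside it. The menu $S$ is itself a norm. Define
\begin{gather*}
m(S)=\max_{z\in S}|z|,\qquad
v(S)=\max_{T\text{ a norm in }S}\ \min_{z\in T}\frac{F(z)+F(\bar z)}2,\\
g(S)=\min\{\Ex_\lambda[p]:\lambda\in\Delta(S),\ \Ex_\lambda[F]\geq v(S)\}.
\end{gather*}

\begin{proposition}\label{prop:formula}
For every social preference $F$,
\[
R(F)=\sup_{S\text{ a menu}}\left[\frac{m(S)}2-g(S)\right].
\]
\end{proposition}

Two agents of the same type can keep play inside any norm and toss a coin for the roles. This guarantees each of them utility $v(S)$, and hence material payoff $g(S)$. The proposition says that, in the worst case, this is their only protection. For every menu we construct games in which the agent's material payoff is at most $g(S)$, up to an arbitrarily small error.

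\section{Preference Evolution with General Preference Rules}\label{sec:rules}

A \textbf{preference rule} assigns to each material game $\pi$ a non-plastic type with utility $u_\pi:A^2\to\mathbb R$. It is \textbf{continuous} if $\pi\mapsto u_\pi$ is continuous for each action set $A$. By (W1), morally constrained selfishness is a rule with zero regret in every game. It is not continuous.

\begin{remark}
All games in the proof of Proposition \ref{prop:continuous} have $\pi(a,a)=0$ for every $a$. That proposition therefore extends to utilities that also depend on the Kantian payoff $\pi(a,a)$, such as the pure-action version of \emph{homo moralis} \citep{AW}. The games in part (i) also have $m=1$, so part (i) extends to every continuous function of $(p,p',m)$. This includes all continuous penalties on the efficiency loss $m-p-p'$.
\end{remark}

Other continuous rules do very well in those games.

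\begin{example}
With $n$ actions, let $u_\pi(a,a')=\pi(a,a')-K\mathbf 1_{\{a=a'\}}$, where $\eta=n(n-1)/K<1$. Suppose that some pair of distinct actions is efficient. With probability $1-\eta$, let the agents play that pair with random roles. Otherwise, let them play a uniformly drawn pair of distinct actions, as in an example of \citet{MV}. Switching from $a$ to $\hat a$ gains at most $1$ in expected material payoff and incurs an expected penalty of $K\alpha[a,\hat a]\geq1$. Thus $w\geq(1-\eta)m/2$. Since $u_\pi\leq\pi$, regret in this game is at most $\eta$.
\end{example}

A general impossibility result therefore requires a different argument.

\begin{proposition}\label{prop:rules}
Every continuous preference rule has regret greater than $1/23$ in some game with three actions.
\end{proposition}

The proof starts from rock--paper--scissors and scales down the payoffs of each of the six unordered action pairs by a separate factor. Under a rule with low regret, some equilibrium must nearly avoid every pair whose payoffs are scaled to zero. A fixed-point argument then yields a game in which the agents' incentives are zero-sum and the mixture $(0.3,0.3,0.4)$ is an optimal strategy. Unless those incentives vanish altogether, the agents are content to play any action against this mixture. One such action loses more often than it wins. If the incentives do vanish, the agents are even easier to exploit.

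\section{Concluding Remarks}

Under partner choice, a type that treats all partners alike must care about efficiency enough to sustain cooperation and about itself enough to leave a bad match. We have shown that, across all games, these requirements cannot be met even approximately by preferences that respond continuously to payoffs. Graded selfishness meets them to any desired accuracy, using the fewest thresholds possible for a social preference when regret below $1/2$ is required. Parochialism offers another route: by (W1), it achieves dominance with a utility that is linear in payoffs.

Three limitations suggest further work. First, regret is a worst-case measure, and a continuous preference may do well under a particular distribution of games. Second, our lower bounds carry over to the incomplete-information model of \citet{WW}, whose stable outcomes include the complete-information ones, but we prove the upper bounds only under complete information. Third, we do not claim that $1/23$ is sharp. The infimum of worst-case regret over continuous preference rules lies between $1/23$ and $1/2$, and we have not determined it.

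\appendix

\section{Omitted Proofs}

Unless stated otherwise, ``equilibrium'' means a correlated equilibrium between two type-$\theta$ agents. A point mass on an action pair that maximizes $u$ is always tolerable.

\subsection{Proof for Section \ref{sec:model}: Regret}

\subsubsection{Proof of Lemma \ref{lem:regret}}

The set of tolerable agreements is nonempty and compact, so the minimum exists. In a stable outcome, the agreement in any position of type $\theta$ is obedient. It also gives utility at least $w$, since otherwise two agents in that position would block with an optimal equilibrium. Hence $G_\theta$ is at least the stated minimum. The population average is at most $m/2$, which proves the upper bound.

Conversely, let $\alpha$ be tolerable and let $\tau$ have constant utility. Consider any outcome in which cross-type matches play $\alpha$ with $\theta$ in the first role, type-$\theta$ pairs play an optimal equilibrium, and type-$\tau$ pairs play a symmetric efficient agreement. Call this an \emph{$\alpha$-outcome}. Every $\alpha$-outcome is stable. Indeed, type $\tau$ obeys every agreement and never gains strictly. Every type-$\theta$ agent has utility at least $w$, and an equilibrium giving two of them more than $w$ could be symmetrized to contradict the definition of $w$.

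For $\varepsilon>1/2$, take the $\alpha$-outcome in which all type-$\theta$ agents have type-$\tau$ partners. Then $G_\theta=\Ex_\alpha\pi$, and the population average is at least $(2\varepsilon-1)m/2$. Letting $\varepsilon\to1$ proves the lower bound.\qed

\subsection{Proofs for Section \ref{sec:social}: Social Preferences}

We first establish two lemmas. We prove Proposition \ref{prop:formula} before Proposition \ref{prop:thresholds}, because it supplies the upper bounds in the latter.

Let $o=(0,0)$. Write $F^+(z)$, $F^-(z)$, and $F^0(z)$ for the maximum, the minimum, and the average of $F(z)$ and $F(\bar z)$. We describe a game by the allocation that each action pair yields to the first agent; the reversed pair yields the reversed allocation.

Write $z\to y$ if $F^+(y)>F^-(z)$. This relation is unaffected by reversing either allocation. Given a \emph{chain} $z_N\to\cdots\to z_1$ with $N\geq1$, orient its members so that $F(z_i)=F^+(z_i)$. Then
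\begin{equation}\label{eq:chain}
F(z_{i-1})>F(\bar z_i)\qquad\text{for }i=2,\dots,N.
\end{equation}
The \emph{stopping game} $\Gamma(z_1,\dots,z_N)$ has actions $1,\dots,N+1$. A pair $(i,j)$ with $i<j$ and $j-i$ odd yields $z_i$. Every pair with an even difference yields $o$.

\begin{lemma}\label{lem:stopping}
Every equilibrium of $\Gamma(z_1,\dots,z_N)$ yields only the allocations $z_1$, $\bar z_1$, and $o$. Consequently, $w\leq\max\{F^0(z_1),F(o)\}$, and regret is at least $(|z_N|-|z_1|)/2$.
\end{lemma}

\begin{proof}
Suppose that an equilibrium $\alpha$ uses a pair with an odd difference whose smaller action is at least $2$. Let $j\geq2$ be the largest value of the smaller action among such pairs. Reversing roles if necessary, we have $\alpha[k,j]>0$ for some $k>j$ with $k-j$ odd.

Let the first agent switch from $k$ to $j-1$, which has the same parity. Against actions of that parity, she receives $o$ either way. Against an action $i\leq j-2$ of the other parity, she receives $\bar z_i$ either way. An action $i>j$ of the other parity has $\alpha[k,i]=0$, by the choice of $j$. Against $j$, she receives $z_{j-1}$ in place of $\bar z_j$ and gains strictly, by \eqref{eq:chain}. This contradicts obedience.

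The bound on $w$ follows by symmetry. An optimal equilibrium is tolerable and has material payoff at most $|z_1|/2$, while $m\geq|z_N|$. Lemma \ref{lem:regret} gives the bound on regret.
\end{proof}

\begin{lemma}\label{lem:exploit}
Let $z=(p,p')$ satisfy $p<p'$ and $F(o)\leq F(z)$, and let $\eta\in(0,1)$. Suppose that either
\begin{itemize}
\item[(a)] $F(z)\geq F(\bar z)$, or
\item[(b)] some allocation $y$ satisfies $F(z)<F(y)=F^+(y)\leq(1-\eta)F(z)+\eta F(\bar z)$.
\end{itemize}
Then $\Gamma(z)$ in case (a), or $\Gamma(y,\bar z,\bar z)$ in case (b), has a tolerable agreement that yields $z$ with probability at least $1-\eta$ and $\bar z$ otherwise. Regret in that game is at least $(1/2-\eta)(p'-p)$.
\end{lemma}

\begin{proof}
In case (a), $z$ maximizes utility in $\Gamma(z)$.

In case (b), $F(\bar z)>F(z)$, so $\bar z\to\bar z\to y$ is an oriented chain. Since $F(o)<F(y)$, Lemma \ref{lem:stopping} gives $w\leq F(y)$. Let the partner play $2$ with probability $1-\eta$ and $4$ with probability $\eta$. Action $3$ yields $z$ and $\bar z$ with these probabilities, so its utility is at least $F(y)$. Action $1$ yields $y$, and actions $2$ and $4$ yield $o$. Playing $3$ against this mixture is therefore tolerable.

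In both cases, $m\geq p+p'$ and the material payoff is at most $p+\eta(p'-p)$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:continuous}}

(i) Let $z=(0,1)$. We construct a game with $m=1$ and at most four actions in which either
\begin{itemize}
\item[(A)] every equilibrium has material payoff zero, or
\item[(B)] some tolerable $\alpha$ gives the agent at most $\delta$ and her partner at least $1-\delta$.
\end{itemize}
If $F(o)>F^-(z)$, the chain $z\to o$ and Lemma \ref{lem:stopping} give (A). Suppose instead that $F(o)\leq F^-(z)$. If $F(z)\geq F(\bar z)$, Lemma \ref{lem:exploit}(a) gives (B). Otherwise,
\[
F^+(e(0))=F(o)\leq F(z)<F(\bar z)=F^+(e(1)).
\]
By continuity, $F^+(e(s))=(1-\delta)F(z)+\delta F(\bar z)$ for some $s\in[0,1]$. Lemma \ref{lem:exploit}(b), with $y$ the appropriate orientation of $e(s)$, gives (B). Here $m=1$ because $s\leq1$.

In either case, regret is at least $1/2-\delta$. As $\delta$ is arbitrary, $R(F)\geq1/2$.

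Now let $\tau$ have constant utility, and use the stable outcomes from the proof of Lemma \ref{lem:regret}. Under (A), the outcome without cross-type matches has $G_\theta=0$ and $G_\tau=1/2$. Under (B), take the $\alpha$-outcome with as many cross-type matches as possible. If $\varepsilon\leq1/2$, then $G_\tau\geq1-\delta$ and $G_\theta\leq1/2$. If $\varepsilon\geq1/2$, then $G_\tau\geq1/2$ and $G_\theta\leq\delta$.

(ii) On $[\delta,2-\delta]$, the function $F^+(e(s))-F^-(e(s))$ is continuous and positive, and hence bounded away from zero. By uniform continuity, $e(t)\to e(s)$ whenever $s$ and $t$ in this interval are sufficiently close. There is therefore a chain from $e(2-\delta)$ to $e(\delta)$. In its stopping game, $m\geq2-\delta$ and every equilibrium has joint payoff at most $\delta$. Regret is at least $1-\delta$, so $R(F)=1$. Against a parochial efficient competitor, (W1) gives $G_\tau\geq1-\delta/2$ and $G_\theta\leq\delta/2$ in every stable outcome.\qed

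\subsubsection{Proof of Proposition \ref{prop:formula}}

\emph{Upper bound.} Fix a game, let $S$ be its set of allocations, and let $T$ be a norm in $S$. We adapt the proof of Lemma 1 in \citet{WW} to find a symmetric equilibrium that yields only allocations in $T$.

Let $E$ be the set of action pairs whose allocation lies in $T$, let $B$ be the set of actions appearing in $E$, and let $c=\min_TF$. For $\eta>0$, define $\tilde u=u-c+\eta$ on $E$ and $\tilde u=0$ elsewhere. Then $\tilde u>0$ on $E$. Because $T$ is a norm, $\tilde u\geq\max\{0,u-c\}$ everywhere.

Let $x$ be a symmetric Nash equilibrium of the game with utility $\tilde u$ and action set $B$. Some action in $B$ earns a positive utility against $x$, so $(x\otimes x)[E]>0$. Actions outside $B$ earn zero. Thus, for $a$ in the support of $x$ and any $\hat a\in A$,
\begin{align*}
\sum_{a':(a,a')\in E}x[a']\,[u(a,a')-c+\eta]
&=\sum_{a'}x[a']\tilde u(a,a')\geq\sum_{a'}x[a']\tilde u(\hat a,a')\\
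&\geq\sum_{a':(a,a')\in E}x[a']\,[u(\hat a,a')-c].
\end{align*}
The distribution $x\otimes x$ conditioned on $E$ is therefore symmetric and violates no obedience constraint by more than $\eta$. Any limit point as $\eta\to0$ is the required equilibrium.

It follows that $w\geq\min_TF^0$ for every norm $T$, so $w\geq v(S)$. Every tolerable agreement then has material payoff at least $g(S)$. By Lemma \ref{lem:regret}, regret is at most $m(S)/2-g(S)$.

\medskip\noindent
\emph{Lower bound.} Fix a menu $S$ and $\delta>0$. It suffices to find a game with $m\geq m(S)$ and a tolerable agreement with material payoff at most $g(S)+2\delta$. Let $M=\max_SF$.

Suppose first that $F^-(z)=M$ for some $z\in S$. Then $\{z,\bar z\}$ is a norm and $v(S)=M$. Hence $g(S)$ is the own payoff at some maximizer of $F$ on $S$. In any game whose set of allocations is $S\cup\{o\}$, either that maximizer or $o$ has the highest utility. This gives the required agreement.

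Now suppose that $F^-(z)<M$ for all $z\in S$, so that $v(S)<M$. Choose $z^*\in S$ with $F(z^*)=M$. Then $z\to z^*$ for all $z\in S$. Let $T$ be the set of allocations reachable from $z^*$ by chains within $S$. It is closed under reversal. If $z\in T$ and $y\in S\setminus T$, then $F^+(y)\leq F^-(z)$, so $T$ is a norm. There is therefore an oriented chain
\[
z^*=z_N\to\cdots\to z_1\quad\text{in }S,\qquad\text{with }F^0(z_1)\leq v(S).
\]
If $F(o)>F^-(z_i)$ for some $i$, there is a chain from an allocation with joint payoff $m(S)$, through $z^*$ and $z_i$, to $o$. In its stopping game, optimal equilibria have material payoff zero, and we are done. We may thus assume that
\begin{equation}\label{eq:floor}
F(o)\leq F^-(z_i)\qquad\text{for all }i.
\end{equation}

Take a lottery attaining $g(S)$ and mix in a small probability of $z^*$, so that its expected utility strictly exceeds $v(S)$. Approximate the result by a rational lottery with full support. This gives a list $y_1,\dots,y_K$ that contains every member of $S$, has average utility at least $v(S)$, and has average own payoff at most $g(S)+\delta$. We may take $K\geq\max\{2,1/\delta\}$.

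Modify $\Gamma(z_1,\dots,z_N)$ as follows. Replace action $N+1$ by $K$ copies $a_1,\dots,a_K$, and add actions $b_1,\dots,b_K$. The pair $(a_j,b_k)$ yields $y_k$ if $j\neq k$ and $z^*$ if $j=k$. Against any action other than the $a_j$, action $b_k$ yields $o$. This game has $m=m(S)$.

We claim that no equilibrium uses a pair $(a_j,b_k)$, in either order. Consider a switch from $b_k$ to $N$. Against each $a_j$, it yields utility $M$. Against every other action, it causes no loss, by \eqref{eq:floor}. Against $a_k$, it is a strict gain, because $F(\bar z^*)<M$. Hence $(a_k,b_k)$ is never used, and $(a_j,b_k)$ with $j\neq k$ can be used only if $F(\bar y_k)=M$. In that case $F(y_k)<M$. A switch from $a_j$ to $a_k$ then gains strictly against $b_k$. It makes no other difference except against $b_j$, which is never paired with $a_j$. This proves the claim.

The proof of Lemma \ref{lem:stopping} now applies, with each $a_j$ treated as $N+1$. The new actions do not affect the switch used there: they yield $o$ against $1,\dots,N$ and are never paired with an $a_j$. Together with \eqref{eq:floor}, this gives $w\leq F^0(z_1)\leq v(S)$.

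Finally, let the partner mix uniformly over $b_1,\dots,b_K$. Every $a_j$ has utility at least $v(S)$ and material payoff at most $g(S)+\delta+1/K$. Every other action has utility $F(o)\leq v(S)$. Some $a_j$ is therefore a best response, and the resulting agreement is tolerable.\qed

\subsubsection{Proof of Proposition \ref{prop:thresholds}}

Let $r$ denote the supremum of the regret of $F$ over games with at most four actions.

\begin{lemma}\label{lem:interval}
If $s\mapsto(F(e(s)),F(\bar e(s)))$ is continuous on $[a,b]\subseteq[0,2]$, then $r\geq\min\{b-a,1\}/2$.
\end{lemma}

\begin{proof}
Suppose that $2r<\min\{b-a,1\}$. Then $b>2r$, $a<2-2r$, and $2r<2-2r$, so we can choose $s\in[a,b]\cap(2r,2-2r)$. The difference between the two payoffs at $e(s)$ is
\[
D=s-2\ell(s)=\min\{s,2-s\}>2r.
\]
Let $L=F(e(s))$ and $H=F(\bar e(s))$.

\emph{Step 1: $F(o)\leq L<H$.} If $F(o)>F^-(e(s))$, the chain $e(s)\to o$ gives $r\geq s/2>r$, by Lemma \ref{lem:stopping}. Thus $F(o)\leq L$. If $L\geq H$, Lemma \ref{lem:exploit}(a) with $\eta\to0$ gives $r\geq D/2>r$.

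\emph{Step 2: $e(s)\to e(a)$.} Otherwise $F^+(e(a))\leq L$. For every $\eta\in(0,1)$, continuity then provides $t\in[a,s]$ with $F^+(e(t))=(1-\eta)L+\eta H$. Lemma \ref{lem:exploit}(b) gives $r\geq(1/2-\eta)D$, which is false for small $\eta$.

\emph{Step 3: $F^-(e(b))\geq H$.} Otherwise $e(b)\to e(s)\to e(a)$. The stopping game of this chain has four actions, and Lemma \ref{lem:stopping} gives $r\geq(b-a)/2>r$.

\emph{Step 4: a contradiction.} Fix $\eta\in(0,1/2)$ and let $V=(1-\eta)H+\eta L$, so that $L<V<H$. By Steps 1 and 3 and continuity, $F^-(e(t))=V$ for some $t\in[s,b]$. Choose $y\in\{e(t),\bar e(t)\}$ with $F(y)\geq F(\bar y)=V$. Consider the game with allocations
\[
\begin{array}{c|cccc}
&1&2&3&4\\\hline
1&o&\bar e(s)&o&o\\
2&e(s)&o&y&o\\
3&o&\bar y&o&\bar e(s)\\
4&o&o&e(s)&o
\end{array}
\]
A switch from $4$ to $2$ never loses and gains strictly against $3$. Hence no equilibrium uses $(4,3)$ or $(3,4)$. Given this, a switch from $3$ to $1$ never loses and gains strictly against $2$. Hence no equilibrium uses $(3,2)$ or $(2,3)$. It follows that $w\leq(H+L)/2$.

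The point mass $\alpha_1$ on $(2,1)$ is obedient, with utility $L$ and material payoff $\ell(s)$. There is also an obedient agreement $\alpha_2$ with utility at least $V$ and material payoff at most $\ell(t)+\eta$:
\begin{itemize}
\item If $y=e(t)$, take the point mass on $(2,3)$.
\item Otherwise, let the agent play $3$ while her partner plays $2$ with probability $1-\eta$ and $4$ with probability $\eta$. Her utility is $(1-\eta)V+\eta H\geq V$. Action $1$ would give $(1-\eta)H+\eta F(o)\leq V$, and actions $2$ and $4$ would give $F(o)$.
\end{itemize}

Let $\kappa=1/(2(1-\eta))$, so that $\kappa<1$ and $\kappa-1/2=\kappa\eta$. The agreement $\kappa\alpha_2+(1-\kappa)\alpha_1$ is obedient. Its utility is at least $\kappa V+(1-\kappa)L=(H+L)/2$, so it is tolerable. Its material payoff is at most
\[
\kappa(\ell(t)+\eta)+(1-\kappa)\ell(s)\leq\frac{\ell(t)+\ell(s)}2+2\eta.
\]
Since $m\geq t$ and $t-\ell(t)=\min\{t,1\}\geq s-\ell(s)$, we obtain
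\[
r\geq\frac{t-\ell(t)-\ell(s)}2-2\eta\geq\frac D2-2\eta.
\]
For small $\eta$, this contradicts $D>2r$.
\end{proof}

Suppose that $F$ has at most $j$ thresholds. They divide $(0,2)$ into at most $j+1$ open intervals. Applying Lemma \ref{lem:interval} to closed subintervals shows that an interval of length $d$ forces $r\geq\min\{d,1\}/2$. Some interval has length at least $2/(j+1)$, which proves the lower bound. If $j\geq2$ and $R(F)=1/(j+1)<1/2$, every interval has length at most $2/(j+1)$. There must then be exactly $j+1$ intervals, all of that length.

It remains to prove the upper bounds, using Proposition \ref{prop:formula}. Fix a menu $S$. For the efficient preference, the allocations with joint payoff $m(S)$ form a norm, so $v(S)=m(S)$. A lottery with this expected utility uses only those allocations. Each of them has $p\geq(m(S)-1)/2$, because $p'-p\leq1$. Thus regret is at most $1/2$.

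For $F_k$, call $F_k(p,p')-p$ the grade of $(p,p')$, and let $i$ be the highest grade in $S$. Allocations of grade $i$ have utility at least $i$, and all others have utility at most $i$. The former therefore constitute a norm. Their joint payoff is at least $2i/k$, so $v(S)\geq i+i/k$. Since $F_k\leq i+p$ on $S$, we have $g(S)\geq i/k$. Finally, $m(S)\leq2(i+1)/k$, and hence $R(F_k)\leq1/k$.\qed

\subsubsection{Proof of Proposition \ref{prop:dominated}}

By (W2), we may assume that every two-action game has an efficient equilibrium. Let $d$ be an allocation with equal payoffs and $z$ an allocation with unequal payoffs, oriented so that $F(z)=F^+(z)$.

Suppose that $|d|<|z|$. Consider the game in which $(1,2)$ yields $z$ and both diagonal pairs yield $d$. In an efficient equilibrium, each recommendation reveals the partner's action. Obedience on the two sides gives $F(d)\leq F^-(z)$.

Suppose instead that $|d|>|z|$. Consider the game in which $(1,1)$ yields $d$, $(2,1)$ yields $z$, and $(2,2)$ yields $o$. The only efficient pair is $(1,1)$, so $F(d)\geq F^+(z)$.

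For $0<s<t<2$, choose an equal split $d$ with $s<|d|<t$. Then
\[
F^+(e(s))\leq F(d)\leq F^-(e(t)).
\]
The open intervals $(F^-(e(s)),F^+(e(s)))$, for $s\in(0,2)$, are therefore pairwise disjoint. Only countably many can be nonempty, so $F(e(s))=F(\bar e(s))$ for some $s\in(0,2)$. Taking $d=o$ above shows that this common value is at least $F(o)$.

Consider the two-action game $\Gamma(e(s))$. If the common value exceeds $F(o)$, utility in this game is a positive affine transformation of joint payoff, and (W3) applies. If it equals $F(o)$, utility is constant. The inefficient pair $(1,1)$ is then an equilibrium that maximizes joint utility, and (W2) applies. In either case the type is dominated, and a dominated type has positive regret.\qed

\subsection{Proof for Section \ref{sec:rules}: General Preference Rules}

\subsubsection{Proof of Proposition \ref{prop:rules}}

Let $A=\{1,2,3\}$, with addition modulo $3$. Define $\pi^0(a+1,a)=1$, $\pi^0(a,a)=1/2$, and $\pi^0(a-1,a)=0$. Let $P$ be the set of six unordered pairs of actions, including the three diagonal pairs. We identify symmetric agreements with elements of $\Delta(P)$. For $\omega\in\Delta(P)$, define
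\[
\sigma_\omega[j]=\frac{\omega[j]}{\max_{i\in P}\omega[i]},\qquad
\pi_\omega(a,a')=\sigma_\omega[\{a,a'\}]\,\pi^0(a,a').
\]
In this game, the pair $j$ has joint payoff $\sigma_\omega[j]$, and $m=1$. Let $u_\omega$ be the utility that the rule assigns to $\pi_\omega$. It is continuous in $\omega$.

Suppose that regret is at most $1/23$ for every $\omega$. Let $B(\omega)$ be the set of symmetric equilibria $\alpha$ under $u_\omega$ with $\sigma_\omega\cdot\alpha\geq21/23$. By Lemma \ref{lem:regret}, it contains every optimal equilibrium. Thus $B$ has nonempty convex values, and by continuity it has a closed graph. Moreover,
\begin{equation}\label{eq:boundary}
\alpha\in B(\omega)\text{ and }\omega[j]=0\quad\Longrightarrow\quad\alpha[j]\leq2/23.
\end{equation}

Let $x=(0.3,0.3,0.4)$, and let $\alpha^*\in\Delta(P)$ represent $x\otimes x$. Every coordinate of $\alpha^*$ is at least $0.09>2/23$. Define
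\begin{gather*}
h_\omega(a')=\sum_ax[a]\,u_\omega(a,a'),\qquad U_\omega(a,a')=u_\omega(a,a')-h_\omega(a'),\\
Q_\omega[\{a,a'\}]=\frac{U_\omega(a,a')+U_\omega(a',a)}2.
\end{gather*}
Then $x^{\top}U_\omega=0$, and $Q_\omega\cdot\alpha=\Ex_\alpha U_\omega$ for every symmetric $\alpha$. In equilibrium, an agent cannot gain by ignoring her recommendation and playing $x$. Hence
\begin{equation}\label{eq:Q}
Q_\omega\cdot\alpha^*=0\qquad\text{and}\qquad Q_\omega\cdot\alpha\geq0\quad\text{for all }\alpha\in B(\omega).
\end{equation}

\emph{Step 1: $Q_\omega=0$ for some $\omega$.} Suppose not. Since $\alpha^*$ has full support, \eqref{eq:Q} implies that every $Q_\omega$ has a negative coordinate. Let $q_\omega\in\Delta(P)$ be proportional to the vector $\max\{-Q_\omega,0\}$. It is continuous in $\omega$, and $Q_\omega\cdot q_\omega<0$. Set
\[
\beta_\omega=0.99\,\alpha^*+0.01\,q_\omega.
\]
Every coordinate of $\beta_\omega$ is at least $0.0891>2/23$. Also $Q_\omega\cdot\beta_\omega<0$, so $\beta_\omega\notin B(\omega)$.

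By Kakutani's fixed-point theorem, there is $(\omega,\alpha)\in\Delta(P)^2$ with
\[
\omega\in\argmax_{\omega'\in\Delta(P)}\ \omega'\cdot(\beta_\omega-\alpha)\qquad\text{and}\qquad\alpha\in B(\omega).
\]
The vector $\beta_\omega-\alpha$ is nonzero and its coordinates sum to zero. It therefore has a positive coordinate and a negative coordinate $j$. Maximization implies $\omega[j]=0$. But $\alpha[j]>\beta_\omega[j]>2/23$, contradicting \eqref{eq:boundary}.

\emph{Step 2: regret is at least $1/20$ where $Q_\omega=0$.} Fix such an $\omega$ and omit the subscript. The matrix $U$ is antisymmetric, and $x^\top U=0$ implies $Ux=0$.

If $U=0$, then $u(a,a')=h(a')$. Choose $a'$ to maximize $h$. The pair $(a'-1,a')$ maximizes utility and has material payoff zero, so regret is $1/2$.

If $U\neq0$, then $U$ has rank two, being an antisymmetric $3\times3$ matrix. Its kernel is thus spanned by $x$. Let $\alpha$ be any symmetric equilibrium, with marginal distribution $\nu$. Antisymmetry gives $\Ex_\alpha U=0$. No deviation to a constant action is profitable, so every coordinate of $U\nu$ is nonpositive. Since $x^\top U\nu=0$ and $x$ has full support, $U\nu=0$, and hence $\nu=x$. Therefore $w=h\cdot x$.

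Against a partner who plays $x$, every action has utility $h\cdot x$. Playing action $2$ against $x$ is thus tolerable. Its material payoff is at most
\[
\sum_{a'}x[a']\,\pi^0(2,a')=0.3+0.15=\frac12-\frac1{20}.
\]
Regret is therefore at least $1/20>1/23$, a contradiction.\qed

\end{document}
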